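\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\def\N{\mathbb N}
\def\R{\mathbb R}
\def\x{{\mathbf{x}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Clustering processes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples of stationary ergodic processes are to be grouped according to their
distributions. Ryabko (2010) proved that, when the number of groups is known, a
farthest-point algorithm does this correctly for all sufficiently long samples,
almost surely, and he bounded its running time. We give a shorter proof, based
on writing the distance between two samples in terms of the overlap of their
frequencies. Convergence of the distance then follows from Fatou's lemma, with
no truncation or error estimates. The same formula reduces the distance to a
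finite sum, which can be calculated with plain lists.
\end{abstract}

\section{Introduction}
Suppose that $N$ time series are observed, and that each follows one of $k$
unknown stationary ergodic distributions. One would like to find out which of
them have the same distribution. The main theorem of Ryabko
\cite[Theorem~1]{R10} says that knowing $k$ is enough. His algorithm selects
$k$ samples that are far apart in the empirical distributional distance
$\hat d$, and attaches every other sample to the nearest of these. Almost
surely the result is correct once the samples are long enough, and only $kN$
distances have to be calculated.

Most of the work in the proof concerns $\hat d$, which is a triple infinite sum
over block lengths, resolutions and cubes. One has to show that it converges as
the samples grow, and that it can be calculated. In \cite{R10} convergence is
obtained by cutting off the first two sums, choosing in each remaining
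partition finitely many cubes that carry most of the probability, waiting for
their frequencies to settle, and adding up the errors. The calculation uses
suffix trees or suffix arrays. Later treatments \cite{KR13,KRMP16} keep the
truncation argument. There is a shorter version of it for a different distance,
in which the individual sets have summable weights \cite{RR10}; this is the
form used for the proofs in the monograph \cite[Section~2.2]{R19}. It does not
apply as it stands to the distance of \cite{R10}, where infinitely many cubes
have the same weight.

The observation behind this note is that both questions become easier if one
measures what two samples have in common. By the identity
\[
|a-b|=a+b-2\min(a,b),
\]
the distance is an explicit quantity minus twice an \emph{overlap}. Both the
distance and the overlap are sums of non-negative terms, so neither can fall
short of its intended limit, and hence neither can exceed it. Moreover, the
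overlap involves only the cubes that both samples visit, and at fine
resolutions it just counts their common words.

The ingredients are classical. This use of Fatou's lemma is the usual route to
Scheff\'e's theorem \cite{S47}. Grouping the positions of a string one letter
at a time goes back to \cite{KMR72,C81}. Farthest-point selection appears in
\cite{G85,KKZ94}, and its short analysis below is the one in \cite{R10}. Our
statement assumes only that each sample separately is stationary ergodic, as in
\cite{KRMP16}. Its running time is smaller than in \cite{R10} by a logarithmic
factor, and matches the bound stated in the earlier version \cite{R10a}. Thus
what is offered here is the proof, rather than a new statement. The other
theorem of \cite{R10}, on unknown $k$ under mixing assumptions, is not
considered.

One point in \cite{R10} needs a correction. The cubes there are defined to have
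side $1/l$, whereas the running-time argument requires side $2^{-l}$, which is
the choice made in the later works \cite{KR13,R19}. We prove consistency and
the bound of $kN$ distances for both choices, and the stated running time for
side $2^{-l}$. For side $1/l$ we obtain that running time only with a truncated
distance. Section~\ref{s:grid} shows that the exact distance can then have
exponentially many digits.

\section{Preliminaries}
A process is a Borel probability measure on $\R^\infty$. Fix side lengths $h_l$
decreasing to $0$, such as $1/l$ or $2^{-l}$. For $m,l\in\N=\{1,2,\dots\}$, let
$B^{m,l}$ be the partition of $\R^m$ into the cubes
$\prod_{t=1}^m[a_th_l,(a_t+1)h_l)$, $a\in\mathbb Z^m$.

The \emph{$m$-blocks} of a sample $\x=X_{1..n}=(X_1,\dots,X_n)$ are the words
$X_{t..t+m-1}$, $1\le t\le n-m+1$. For a Borel set $B\subset\R^m$, write
$\nu(\x,B)$ for the fraction of these blocks that lie in $B$, with
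$\nu(\x,B)=0$ if $m>n$. For a process $\rho$, write
$\rho(B)=\rho(X_{1..m}\in B)$. A stationary process $\rho$ is \emph{ergodic} if
$\nu(X_{1..n},B)\to\rho(B)$ almost surely for every such $B$; by Birkhoff's
theorem this agrees with the usual definition. The same definition applies to
vector-valued processes, and shows that their coordinates inherit ergodicity.

Let $Z$ be the countable set of triples $z=(m,l,B)$ with $B\in B^{m,l}$, and
let $w_j=2^{-j}$. To a process and to a sample we attach the weighted
frequencies
\[
p_\rho(z)=w_mw_l\,\rho(B),\qquad p_\x(z)=w_mw_l\,\nu(\x,B).
\]

\begin{definition}[distributional distance \cite{Gray88,R10}]
The distance between two processes, and its empirical version for two samples,
are
\[
d(\rho_1,\rho_2)=\sum_{z\in Z}|p_{\rho_1}(z)-p_{\rho_2}(z)|,\qquad
\hat d(\x_1,\x_2)=\sum_{z\in Z}|p_{\x_1}(z)-p_{\x_2}(z)|.
\]
\end{definition}

For two processes or two samples $u,v$, define their \emph{overlap}
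\[
S(u,v)=\sum_{z\in Z}\min\bigl(p_u(z),p_v(z)\bigr).
\]
Each $B^{m,l}$ is a partition, so $p_\rho$ sums to $1$, and $p_\x$ sums to
$\sum_{m\le n}w_m=1-2^{-n}$ when $\x$ has length $n$. Summing the identity
$|a-b|=a+b-2\min(a,b)$ over $Z$ therefore gives, for samples of lengths
$n_1,n_2$,
\begin{equation}\label{eq:ov}
\begin{aligned}
d(\rho_1,\rho_2)&=2-2S(\rho_1,\rho_2),\\
\hat d(\x_1,\x_2)&=2-2S(\x_1,\x_2)-2^{-n_1}-2^{-n_2}.
\end{aligned}
\end{equation}

\begin{lemma}[convergence of $\hat d$]\label{l:conv}
Let $\x_1,\x_2$ be the initial segments, of lengths $n_1,n_2$, of two possibly
dependent random sequences with stationary ergodic distributions
$\rho_1,\rho_2$. Almost surely, $\hat d(\x_1,\x_2)\to d(\rho_1,\rho_2)$ as
$\min(n_1,n_2)\to\infty$. The limit is $0$ if and only if $\rho_1=\rho_2$.
\end{lemma}

\begin{proof}
Since $Z$ is countable, almost surely $p_{\x_i}(z)\to p_{\rho_i}(z)$ for all
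$z\in Z$ and $i=1,2$. Fatou's lemma for non-negative series (keep finitely many
terms, pass to the limit, and take the supremum) gives
\[
\liminf\hat d(\x_1,\x_2)\ge d(\rho_1,\rho_2),\qquad
\liminf S(\x_1,\x_2)\ge S(\rho_1,\rho_2).
\]
By \eqref{eq:ov}, the second inequality says that
$\limsup\hat d(\x_1,\x_2)\le d(\rho_1,\rho_2)$.

If $d(\rho_1,\rho_2)=0$, then $X_{1..m}$ rounded down to multiples of $h_l$ has
the same distribution under $\rho_1$ and $\rho_2$. Letting $l\to\infty$, so
does $X_{1..m}$, for every $m$. Hence $\rho_1=\rho_2$. The converse is
immediate.
\end{proof}

\section{Main results}
Consider $N$ random sequences on a common probability space, whose
distributions take exactly $k$ different values. We observe the initial segment
$\x_i=X^i_{1..n_i}$ of the $i$th sequence. The \emph{target clustering} is the
partition of $\{1,\dots,N\}$ into the $k$ classes of indices with equal
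distributions.

\begin{definition}[consistency]
An algorithm is \emph{strongly asymptotically consistent} if, almost surely, it
returns the target clustering whenever $\min_i n_i$ is large enough.
\end{definition}

In running times, an arithmetic operation, a comparison, an integer part or an
evaluation of $h_l$ counts as one step, and logarithms are taken to be at least
$1$. For a collection of samples put
\[
n_{\max}=\max_i n_i,\qquad
s_{\min}=\min\bigl\{|X^i_t-X^j_r|:\ i\ne j,\ X^i_t\ne X^j_r\bigr\},
\]
with $\min\emptyset=\infty$, and let $L$ be the least $l$ such that
$h_l\le s_{\min}$. For $h_l=2^{-l}$ we have $L=O(\log s_{\min}^{-1})$.

\subsection{Known number of clusters}
Algorithm~\ref{alg} is the algorithm of \cite{R10}. We call the samples
$\x_{c_1},\dots,\x_{c_k}$ that it selects \emph{centres}. Ties may be broken in
any way.

\begin{algorithm}[h]
\caption{Farthest-point clustering}\label{alg}
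\begin{algorithmic}
\STATE INPUT: $k$ and $\x_1,\dots,\x_N$.
\STATE $c_1:=1$
\FOR{$j=2$ to $k$}
\STATE $c_j:=$ an index $i$ that maximizes $\min_{t<j}\hat d(\x_i,\x_{c_t})$
\ENDFOR
\STATE Assign each $i$ to the cluster $T_j$ for which $\hat d(\x_i,\x_{c_j})$
is least.
\STATE OUTPUT: $T_1,\dots,T_k$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[cost of one distance]\label{p:cost}
For two samples of lengths at most $n$, the distance $\hat d(\x_1,\x_2)$ can be
calculated exactly in $O(n^2L)$ steps.
\end{proposition}

\begin{proof}
Finding $s_{\min}$ and $L$ takes $O(n^2+L)$ steps. By \eqref{eq:ov} it remains
to find
\[
S(\x_1,\x_2)=\sum_{m\le n}\sum_{l\ge1}w_mw_lS^{m,l},\qquad
S^{m,l}=\sum_{B\in B^{m,l}}\min\bigl(\nu(\x_1,B),\nu(\x_2,B)\bigr).
\]
A cube contributes only if it contains blocks of both samples. For $l\ge L$, a
block of $\x_1$ and a block of $\x_2$ in the same cube differ by less than
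$s_{\min}$ in each coordinate, and so are equal. All blocks in a contributing
cube are then copies of one word. Hence $S^{m,l}$ is the sum, over the words of
length $m$ common to both samples, of the smaller of their two frequencies.
This does not depend on $l\ge L$, and $\sum_{l\ge L}w_l=2w_L$, so only the
levels $l\le L$ are needed.

Fix such a level, and replace each observation $X$ by the letter
$\lfloor X/h_l\rfloor$. Two $m$-blocks share a cube exactly when they have the
same spelling. Start with all positions of both samples in one list. In round
$m=1,\dots,n$, discard the positions at which no $m$-block starts, and split
each list according to the $m$th letter of the block. To split a list, compare
each member with the heads of the sublists formed so far, until a match is
found; if there is none, open a new sublist. After round $m$ the lists
correspond to the occupied cubes of $B^{m,l}$, and counting their members from
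each sample gives $S^{m,l}$.

A failed comparison separates two positions for good, so at most $(2n)^2$
comparisons fail in all rounds together. The remaining work is $O(n)$ per
round. Thus each level costs $O(n^2)$ steps.
\end{proof}

\begin{theorem}\label{t:main}
Suppose that each of the $N$ sequences is stationary ergodic, as is the case
when their joint distribution is stationary ergodic. Given the correct $k$,
Algorithm~\ref{alg} is strongly asymptotically consistent. It evaluates
$\hat d$ at most $kN$ times and runs in $O(kNn_{\max}^2L)$ steps. For
$h_l=2^{-l}$ this is $O(kNn_{\max}^2\log s_{\min}^{-1})$.
\end{theorem}

\begin{proof}
Choose $\delta>0$ smaller than all distances $d$ between distinct ones among
the $k$ distributions. By Lemma~\ref{l:conv}, applied to finitely many pairs,
almost surely the following holds once $\min_in_i$ is large enough:
$\hat d<\delta$ within target clusters, and $\hat d>\delta$ between them. A
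sample is then farther than $\delta$ from all current centres exactly when its
target cluster has no centre yet. Such a cluster exists as long as there are
fewer than $k$ centres, so each new centre comes from a new cluster. In the end
each cluster has one centre, which is the only centre within $\delta$ of any of
its members. The output is therefore the target clustering.

Only the $kN$ distances $\hat d(\x_i,\x_{c_j})$ are used. Passing from all the
samples to a pair cannot increase $L$, so each distance costs $O(n_{\max}^2L)$
by Proposition~\ref{p:cost}. If each sample keeps a record of its nearest
centre so far, the other operations take $O(kN)$ steps.
\end{proof}

\subsection{Choice of the partitions}\label{s:grid}
For $h_l=1/l$, the bound of Theorem~\ref{t:main} has $L=\lceil 1/s_{\min}\rceil$
in place of the logarithm (when $s_{\min}<\infty$). The logarithm in \cite{R10}
comes from the assertion that the sums over cubes no longer change once
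$l>\log s_{\min}^{-1}$. For this grid the assertion is false. Take the
one-point samples $\x_1=(1/2)$ and $\x_2=(1/2-2^{-r})$, $r\ge2$, so that
$s_{\min}=2^{-r}$. They share an interval of $B^{1,l}$ exactly when $l$ is odd
and $l<2^{r-1}$. Hence
\[
\hat d(\x_1,\x_2)=1-\sum_{l<2^{r-1},\ l\text{ odd}}2^{-l}.
\]
The data have at most $r$ binary digits each, while their distance has
$2^{r-1}-1$. We therefore make no claim of a logarithmic bound for exact
distances on this grid.

\medskip
\noindent{\bf Complexity--precision trade-off.}
On either grid, consistency within the time bound of \cite{R10} is achieved by
dropping the fine levels. Put $n=\min_in_i$, and let $\check d$ be the part of
the sum $\hat d$ over the triples with $l\le\lceil\log_2(n+1)\rceil$. Every
triple is eventually included, so Fatou's lemma gives $\liminf\check d\ge d$
almost surely, while $\check d\le\hat d\to d$. Thus Lemma~\ref{l:conv} holds
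for $\check d$, and the proof of Theorem~\ref{t:main} shows that
Algorithm~\ref{alg} with $\check d$ is strongly asymptotically consistent. In
particular, almost surely it eventually returns the same clustering as with
$\hat d$. The lists in the proof of Proposition~\ref{p:cost} supply all the
non-zero frequencies of one level in $O(n_{\max}^2)$ steps. The running time is
therefore $O(kNn_{\max}^2\log n)$, which is within the bound
$O(kNn_{\max}^2\log n\log s_{\min}^{-1})$ of \cite{R10}.

\section{Conclusion}
The clustering theorem rests on two properties of the empirical distributional
distance: it converges, and it reduces to a finite sum. Both come from the
overlap formula \eqref{eq:ov}. Probability enters only through the convergence
of countably many frequencies. The argument thus applies unchanged to any
individual sequences whose cube frequencies converge to the probabilities given
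by $k$ distinct processes.

\end{document}
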